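# Distribution-Free Couplings Cannot Replace a Teacher in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flows sample in few steps because a pretrained teacher tells them how to pair noise with data. Closed-form couplings, minibatch optimal transport and semi-discrete optimal transport try to find such pairs from the data alone. Höppe et al. observed that the first of these behaves almost like independent pairing, and asked whether a teacher can be replaced in some other way. We prove a limit that covers all these constructions.

For every data distribution on $[-1,1]^d$ and every coupling with mutual information at most $\eta d$, the optimal Flow Matching loss is within $O(d\sqrt\eta\log(1/\eta))$ of its value for independent pairs. This rate is sharp up to the logarithm. Moreover, a single vector field, obtained by slightly smoothing the independent one, is optimal for all these couplings up to the same error. Any rule that pairs $N$ samples with Gaussian noise, whatever their distribution, has $\eta\le(\log N)/d$. The result extends to students trained on a fixed dataset, unless they store order $d$ bits per example. Finally, in the worst case over data distributions and accurate models, sampling with $k$ evaluations requires $N\ge e^{\Omega(d/k^2)}/\mathrm{poly}(d)$, for every such rule, every bounded regression target and every sampler.

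## 1 Introduction

Flow Matching learns a velocity field by regression along segments that join a data point to a Gaussian sample [1, 2]. The field depends on how the two ends are paired. Independent pairs give curved trajectories, which take many steps to integrate. Pairs generated by a teacher give much straighter ones, but the teacher must be trained first.

Several constructions avoid the teacher by pairing noise directly with $N$ data points. They use minibatch optimal transport [3, 4], semi-discrete optimal transport [5], or the closed-form probability flow of the empirical distribution. Höppe et al. [6] studied the last option. They proved that its endpoint is the injected noise plus a drift. A scaling argument and experiments indicated that the drift carries a share of order $(\log N)/d$ of the endpoint energy. Their students were much closer to those trained on random pairs than to those trained on teacher pairs. They left open whether the structure that a teacher provides can be obtained without training one.

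Two gaps separate these findings from an impossibility theorem. First, they concern one construction, and another might do better. Second, a small drift does not imply a small change in the regression problem. An arbitrarily small perturbation can write the data point into the low-order digits of the noise, which changes conditional expectations completely. We close both gaps by working with information in place of energy.

Our results are the following.

- **Distribution-free couplings carry little information** (Section 4). A rule that returns Gaussian endpoints for every data distribution places at most $\log N$ nats in a pair. This elementary step connects existing constructions to our theorems.
- **One field is nearly optimal for all low-information couplings** (Section 5). This is our main result. A coupling with $o(d)$ nats changes the optimal loss by $o(d)$, and its optimal field is within $o(d)$ in squared error of a smoothed independent field. We assume only that the data are bounded.
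- **Few-step sampling needs exponentially many samples** (Section 6). In the worst case, every sampler needs order $\sqrt{d/\log(Nd)}$ evaluations of a polynomially accurate model. This also covers distillation from the closed-form flow.

## 2 Related Work

**Couplings for Flow Matching.** Pooladian et al. [3] show that minibatch transport straightens the flow as the batch size tends to infinity. Boïté et al. [7] give convergence rates for a fixed, finitely supported target. Chen and Levine [8] bound the optimal loss by the excess transport cost, which vanishes in the same limit. We study the regime $\log N\ll d$, uniformly over targets and pairing rules. There, Talagrand's inequality [9] shows that the transport cost changes little. It does not control the regression problem, for the reason given above.

**Information and estimation.** For independent pairs, the optimal loss is the area under the minimum mean-square error curve of a Gaussian channel. This curve is the derivative of a mutual information [10], and Zadik [11] relates its area to Gaussian width. These identities require noise that is independent of the signal. Theorem 5.1 shows that the area is stable when independence fails. Its proof uses the known relation between relative entropy and mismatched filtering [12], together with standard properties of the Ornstein–Uhlenbeck semigroup [13].

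**Query lower bounds.** Xun and Price [14] prove that sampling from approximate Gaussian-smoothed scores takes $\widetilde\Omega(\sqrt d)$ queries. They name alternative couplings as an open direction. Theorem 6.1 addresses it, using their random codebooks and their distinction between dense and sparse noise levels. The additional difficulty is that our coupling and regression target are arbitrary functions of a batch, so both depend on the hidden codebook.

## 3 Background

Let $\gamma=\mathcal N(0,I_d)$. Throughout, the data distribution $\mu$ is supported in the ball of radius $\sqrt d$, which contains $[-1,1]^d$. A training pair consists of a data point $x_0\sim\mu$ and an endpoint $x_1$. We set $x_t=(1-t)x_0+tx_1$.

A student may depend on the pair through its weights $\theta$. We therefore let $\pi$ denote the joint law of $(\theta,x_0,x_1)$ and define its **information** as
$$\mathcal H(\pi)=\mathrm{KL}(\pi\,\|\,\pi_\theta\otimes\mu\otimes\gamma).$$
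If $\theta$ is constant and $x_1\sim\gamma$, this is the mutual information $I(x_0;x_1)$.

For a field $f$, define
$$L_\pi(f)=\int_0^1\mathbb E_\pi\|f_t(\theta,x_t)-(x_1-x_0)\|^2dt,\qquad \|f\|_\pi^2=\int_0^1\mathbb E_\pi\|f_t(\theta,x_t)\|^2dt .$$
The minimiser is $v^\pi_t=\mathbb E_\pi[x_1-x_0\mid\theta,x_t]$. Writing $L_\pi^{\min}$ for its loss, we have
$$L_\pi(f)=L_\pi^{\min}+\|f-v^\pi\|_\pi^2.\tag{1}$$
For the independent coupling $\mu\otimes\gamma$ we write $v^{\rm ind}$ and $L^{\rm ind}$.

It is convenient to use the signal-to-noise ratio $u=(1-t)/t$ and the observation $Y_u=x_t/t=ux_0+x_1$. Every field corresponds to a denoiser $\beta$ through $f_t(x)=(x-\beta_u(x/t))/t$. Since $|du|=dt/t^2$,
$$L_\pi(f)=\int_0^\infty\mathbb E_\pi\|x_0-\beta_u(\theta,Y_u)\|^2du.\tag{2}$$
The denoiser of $v^{\rm ind}$ is $y\mapsto m(u^2,uy)$, where
$$m(p,\xi)=\frac{\int x\,e^{\langle\xi,x\rangle-p\|x\|^2/2}\mu(dx)}{\int e^{\langle\xi,x\rangle-p\|x\|^2/2}\mu(dx)} .$$

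## 4 Distribution-free couplings carry little information

A **pairing rule** is a randomised map that assigns an endpoint to each of $N$ data points. We apply it to i.i.d. samples from $\mu$, presented in random order, and let $(x_0,x_1)$ be a uniformly chosen pair. The rule is **$N$-bounded** if, given the data, each endpoint has density at most $N$ with respect to $\gamma$.

Closed-form, minibatch and semi-discrete couplings are $N$-bounded, because the $N$ conditional endpoint laws average to $\gamma$. So is any rule that picks each endpoint from $N$ Gaussian candidates. The property is in fact forced on every rule that is valid without assumptions on the data.

**Proposition 4.1.**

1. If $x_1\sim\gamma$ for every finitely supported data distribution, then the rule is $N$-bounded.
2. Suppose only that $x_1$ is within total variation $\delta$ of $\gamma$ for every such distribution. Then, for every $\mu$, one can change $x_1$ on an event of probability at most $2\delta$ so that its law given $x_0$ is at most $2N^2\gamma$.

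The next statement accounts for what a student can memorise. It is a standard argument from information-theoretic generalisation bounds [15].

**Proposition 4.2.** For an $N$-bounded rule and constant $\theta$, we have $\mathcal H(\pi)\le\log N$. If $\theta$ takes at most $e^B$ values, then
$$\mathcal H(\pi)\le\log N+B/N\tag{3}$$
in each of the following settings.

1. The weights are trained on the $N$ data points, and the endpoint $x_1$ is drawn afresh.
2. The weights are trained on $N$ fixed pairs, and $(x_0,x_1)$ is one of them. Given the data, the endpoints are independent or are a permutation of i.i.d. Gaussian samples.

The second setting is that of the experiments in [6]. Both propositions are proved in Appendix A.2.

## 5 One field is nearly optimal for all low-information couplings

Fix $0<\eta\le1/4$ and put $c=\sqrt\eta$. We define a field $\tilde v$ through its denoiser. For $2c\le w\le1/c$, let
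$$\tilde\beta_w(y)=\mathbb E\,m\Big((w-a)w,\ (w-a)y+\sqrt{(w-a)a}\,z\Big),\qquad a\sim\mathrm{Unif}[0,c],\quad z\sim\gamma .$$
This adds a little noise to the input, applies the independent denoiser at the resulting noise level, and averages. Set $\tilde\beta_w=0$ for $w<2c$, and $\tilde\beta_w(y)=y/w$ for $w>1/c$. The field $\tilde v$ depends only on $\mu$ and $\eta$.

**Theorem 5.1.** There is a universal constant $C$ such that the following holds with $\mathcal E=Cd\sqrt\eta\,\log(1/\eta)$. Every $\pi$ with $x_0\sim\mu$ and $\mathcal H(\pi)\le\eta d$ satisfies
$$\boxed{\;L^{\rm ind}-\mathcal E\ \le\ L_\pi^{\min}\ \le\ L_\pi(\tilde v)\ \le\ L^{\rm ind}+\mathcal E.\;}\tag{4}$$
In particular, by (1),
$$\|v^\pi-\tilde v\|_\pi^2\le2\mathcal E\qquad\text{and}\qquad\|v^{\rm ind}-\tilde v\|_{\mu\otimes\gamma}^2\le\mathcal E.\tag{5}$$

The information $\eta d$ may be large, so $\pi$ may be almost singular with respect to the independent coupling. Neither field is assumed to be smooth.

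The proof, given in Appendix A.1, studies an observation with two signal-to-noise ratios $u\le w$. It can be read as a degraded copy of $Y_w$. It can also be read as $Y_u$ followed by an ordinary Gaussian channel. The first reading bounds the loss of $\tilde v$ from above, and the second bounds the loss of every field from below, by the same quantity. A chaining argument over the gap $w-u$ then shows that this quantity hardly depends on $\pi$.

### 5.1 Consequences for students and trajectories

**Corollary 5.2.** In either setting of Proposition 4.2, suppose that $\eta=(\log N+B/N)/d\in(0,1/4]$. Then every student $f$ has expected training loss at least $L^{\rm ind}-\mathcal E$. If its expected training loss is at most $L^{\rm ind}+\Delta$, then
$$\|f-\tilde v\|_\pi^2\le2\Delta+6\mathcal E .$$

*Proof.* By (1) and (4), $\|f-v^\pi\|_\pi^2\le\Delta+\mathcal E$. Combine this with (5). ∎

Lowering the loss by a fixed amount per coordinate therefore takes either $e^{\Omega(d)}$ data points or $\Omega(d)$ stored bits per data point. Otherwise, a well-trained student approximately agrees on its training inputs with a field that ignores the coupling.

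The exact trajectories also remain curved.

**Corollary 5.3.** Under the assumptions of Theorem 5.1, let $\theta$ be constant and $x_1\sim\gamma$. Let $(Z_t)$ solve $\dot Z_t=v_t^\pi(Z_t)$ and have the same one-time marginals as $(x_t)$. Then
$$\Big\|Z_{1/2}-\frac{Z_0+Z_1}{2}\Big\|_{L^2}\ge\frac{L^{\rm ind}-\mathcal E}{8\sqrt d}.$$

These bounds are informative when $L^{\rm ind}\gg\mathcal E$. For the uniform distribution on $\{\pm1\}^d$, for instance, $L^{\rm ind}$ is a constant multiple of $d$. Since (4) is integrated over time, it still allows a coupling to help on a short time interval. This is compatible with the finding in [6] that closed-form endpoints reveal a few high-variance directions.

### 5.2 The rate is sharp up to the logarithm

**Proposition 5.4.** Let $\mu$ be uniform on $\{\pm1\}^d$ and let $2\le N\le e^d$. There is an $N$-bounded rule with $x_1\sim\gamma$ such that
$$L_\pi^{\min}\le L^{\rm ind}-\kappa\sqrt{d\log N},$$
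where $\kappa>0$ is universal.

The largest possible gain per coordinate is thus $\sqrt{(\log N)/d}$, up to a logarithm. This is the square root of the drift share identified in [6]. Corollary 5.3 and Proposition 5.4 are proved in Appendix A.3.

## 6 Few-step sampling needs exponentially many samples

Curved trajectories do not rule out a better solver or a better regression target. We now allow both.

A **training scheme with $N$ samples** has a set of labels $\lambda$, each with a time $t=t(\lambda)\in(0,1]$. Given a label and a batch $x_0^1,\dots,x_0^N$, it randomly produces an endpoint $x_1$ and a target $h\in\mathbb R^d$. We require that $\|h\|\le\sqrt d$ and that the law of $x_1$ given the batch is at most $N\gamma$. For an i.i.d. batch from $\mu$, the regression function is
$$b_\lambda^\mu(x)=\mathbb E[h\mid x_t=x],\qquad x_t=(1-t)x_0^1+tx_1 .$$
A model $f$ is **$\varepsilon$-accurate** if $\mathbb E\|f_\lambda(x_t)-b_\lambda^\mu(x_t)\|^2\le\varepsilon^2t^2$ for every $\lambda$.

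Flow Matching with an $N$-bounded rule is the case $\lambda=t$ and $h=x_0^1$. Accuracy then means that the velocity has $L^2$ error at most $\varepsilon$ at every time. Distillation from the closed-form flow of the batch is also included. There $\lambda=(t,t')$, and $h$ is the average in $u$ of the closed-form denoiser along the trajectory from $t$ to $t'$, which determines the jump between these times.

**Theorem 6.1.** There is a universal $\kappa_0>0$ with the following property. Fix a training scheme with $N$ samples and $\varepsilon\in(0,1]$. Fix a randomised sampler that makes at most $k$ adaptive evaluations of the model, where
$$1\le k\le\kappa_0\sqrt{\frac{d}{\log(2Nd/\varepsilon)}} .$$
Then there are a distribution $\mu$ on $\{\pm1\}^d$ and an $\varepsilon$-accurate model such that, with probability at least $0.9$, the output is at distance at least $\sqrt d/3$ from the support of $\mu$.

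A method that works in $k$ steps for all distributions and all accurate models therefore needs
$$\boxed{\;N\ \ge\ \frac{\varepsilon}{2d}\exp\!\Big(\frac{\kappa_0^2\,d}{k^2}\Big).\;}$$
The proof is in Appendix A.4.

**Exponentially many samples suffice.** Order the vertices of the cube and sort the batch. Give its $i$-th point a Gaussian endpoint whose first coordinate is conditioned to lie in the $i$-th of $N$ equiprobable intervals. Then $x_0$ is the empirical quantile map applied to $x_1$. The empirical distribution function has mean error at most $N^{-1/2}$ at each vertex. Hence this map differs from the population quantile map with probability at most $2^d/\sqrt N$. One evaluation at $t=1$ therefore samples with $W_2$ error at most $\varepsilon+2(d\,2^d/\sqrt N)^{1/2}$. For bounded $k$ and polynomial accuracy, the required $N$ on the cube is thus $e^{\Theta(d)}$.

## 7 Conclusion

The weakness of closed-form couplings is shared by every pairing rule that is valid for all data distributions. With subexponentially many samples, such a rule leaves the Flow Matching problem almost unchanged per coordinate and cannot guarantee sampling in a bounded number of steps. This answers the question of [6] negatively for distribution-free methods. A substitute for the teacher must use assumptions about the data, as a fitted model does.

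We have not optimised constants, so the theorems describe scaling and do not predict benchmark scores. Theorem 6.1 is a worst-case statement that uses model errors in regions of low training probability. It does not cover targets computed from the model itself, as in consistency training. We do not know whether the logarithm in Theorem 5.1 is necessary, or whether the power of $k$ in Theorem 6.1 is optimal.

## A Proofs

### A.1 Proof of Theorem 5.1

Write $X=x_0$ and $G=x_1$, and set
$$c=\sqrt\eta,\qquad H=c^2d,\qquad S=1/c,\qquad\ell=\log(1/\eta).$$
Then $\log(S/c)=\ell>1$ and $\log(2S/c)\le2\ell$. The letter $C$ denotes universal constants.

Let $P=\pi_\theta\otimes\mu\otimes\gamma$. Extend both $\pi$ and $P$ by an independent Brownian motion $W$ in $\mathbb R^d$. Expectations are under $\pi$ unless marked otherwise. We use the entropy inequality
$$\mathbb E\,\Psi\le H+\log\mathbb E_Pe^{\Psi}.\tag{6}$$
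Taking $\Psi=\|G\|^2/4$ gives $\mathbb E\|G\|^2\le4H+2d\log2\le3d$.

Let $M(u)=\mathbb E\|X-\mathbb E[X\mid\theta,Y_u]\|^2\le d$, so that $L_\pi^{\min}=\int_0^\infty M(u)\,du$. For $0<u\le w$, define
$$\xi_{u,w}=uwX+uG+W_{u(w-u)},\qquad m_{u,w}=m(uw,\xi_{u,w}),\qquad\Phi(u,w)=\mathbb E\|X-m_{u,w}\|^2 .$$
The quantity that we compare with both losses is
$$A=\frac1c\int_0^c\!\int_c^S\Phi(u,u+a)\,du\,da .$$

**Step 1: the observation as a degraded copy of $Y_w$.** We have $\xi_{u,w}=uY_w+W_{u(w-u)}$. Thus $m_{u,w}$ is a function of $Y_w$ and independent noise, so
$$M(w)\le\Phi(u,w).\tag{7}$$
For $2c\le w\le S$, Jensen's inequality bounds the error of $\tilde\beta_w$ by $c^{-1}\int_0^c\Phi(w-a,w)\,da$. For $w<2c$ the error is at most $d$. For $w>S$ it equals $\mathbb E\|G\|^2/w^2$. By (2),
$$L_\pi(\tilde v)\le A+5cd.\tag{8}$$

**Step 2: the observation as a continuation of $Y_u$.** Fix $u$, and put $r=u(w-u)$ and $R_r=rX+W_r$. Then $\xi_{u,w}=uY_u+R_r$ and $uw=u^2+r$. Let $\mathcal F_r$ be generated by $\theta$, $Y_u$ and $(R_q)_{q\le r}$. Bayes' formula gives $m_{u,w}=\mathbb E_P[X\mid\mathcal F_r]$. Define
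$$b_{u,w}=\mathbb E[X\mid\mathcal F_r],\qquad e(u,w)=\mathbb E\|b_{u,w}-m_{u,w}\|^2 .$$
We claim that
$$\int_u^\infty e(u,w)\,dw\le\frac{2H}{u}.\tag{9}$$

Under $P$, the innovation $dV=dR-m\,dr$ is an $\mathcal F_r$-Brownian motion. Choose a bounded progressive version of $b-m$. For finite $r$, let
$$\Psi=\int_0^r\langle b-m,dV\rangle-\frac12\int_0^r\|b-m\|^2 .$$
Then $\mathbb E_Pe^\Psi=1$. Under $\pi$ we have $dV=(X-m)\,dr+dW$, so conditioning on the filtration gives $\mathbb E\Psi=\frac12\mathbb E\int_0^r\|b-m\|^2$. Apply (6), let $r\to\infty$, and use $dr=u\,dw$. This proves (9).

By orthogonality,
$$\Phi(u,w)=\mathbb E\|X-b_{u,w}\|^2+e(u,w)\le M(u)+e(u,w).\tag{10}$$
Together with (9), this gives $A\le L_\pi^{\min}+2H\ell/c$. Combining it with (8),
$$A-2cd\ell\le L_\pi^{\min}\le L_\pi(\tilde v)\le A+5cd.\tag{11}$$
The same inequalities hold for the independent coupling, whose value of $A$ we denote by $A^0$. It remains to prove
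$$|A-A^0|\le Ccd\ell.\tag{12}$$

We first record a bound on the increments of $m$. By orthogonality, (10) and (7),
$$\mathbb E\|b_{u,w}-b_{u,u}\|^2=M(u)-\Phi(u,w)+e(u,w)\le M(u)-M(w)+e(u,w).$$
Also, $0\le M\le d$ gives $\int_c^{2S}(M(u)-M(u+a))\,du\le ad$. Hence
$$K(a):=\int_c^{2S}\mathbb E\|m_{u,u+a}-b_{u,u}\|^2du\le2ad+4\int_c^{2S}e(u,u+a)\,du.\tag{13}$$

**Step 3: a potential for $\Phi$.** Introduce the coordinates
$$s=\sqrt{uw},\qquad\tau=\tfrac12\log(w/u).$$
We use round brackets for functions of $(u,w)$ and square brackets for the same functions of $(s,\tau)$. We have $\xi_{u,w}=s^2X+sG_\tau$, where
$$G_\tau=e^{-\tau}\big(G+u^{-1}W_{u^2(e^{2\tau}-1)}\big).$$
For each fixed $u$, this is an Ornstein–Uhlenbeck process started at $G$, with generator $\mathcal L=\Delta_g-g\cdot\nabla_g$. Define
$$i(s,x,g)=-\log\int e^{s\langle g,x'-x\rangle-s^2\|x'-x\|^2/2}\mu(dx').$$
The tilted measure in this formula has mean $m=m(s^2,s^2x+sg)$. Let $\Sigma$ be its covariance. Differentiation gives
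$$\nabla_gi=s(x-m),\qquad\Delta_gi=-s^2\operatorname{tr}\Sigma,\qquad s\partial_si=s\langle g,x-m\rangle+s^2\big(\|x-m\|^2+\operatorname{tr}\Sigma\big).$$
Therefore $(s\partial_s+\mathcal L)i=s^2\|x-m\|^2$.

Set $I[s,\tau]=\mathbb E\,i(s,X,G_\tau)$ and $T=\partial_\tau I=\mathbb E\,\mathcal Li$. Differentiation under the expectation is justified because $X$ is bounded and these derivatives grow at most linearly in $g$. Since $2w\partial_w=s\partial_s+\partial_\tau$,
$$\partial_wI(u,w)=\tfrac u2\,\Phi(u,w).\tag{14}$$

For $\tau>0$, let $\rho_\tau$ be the density of $G_\tau$ given $(\theta,X)$, with respect to $\gamma$. Put $\alpha_\tau=\nabla\log\rho_\tau(G_\tau)$ and $F(\tau)=\mathbb E\|\alpha_\tau\|^2$. We use two standard facts [13]:
$$\int_0^\infty F(\tau)\,d\tau\le H,\qquad\mathbb E[\alpha_\tau\mid\theta,X,G_{\tau'}]=e^{\tau'-\tau}\alpha_{\tau'}\quad(\tau\le\tau').\tag{15}$$
The first follows from de Bruijn's identity. The second follows from reversibility and the relation $\nabla P_h=e^{-h}P_h\nabla$ for the Ornstein–Uhlenbeck semigroup. In particular, $e^{2\tau}F(\tau)$ is nonincreasing. Splitting the integral at $\tau=1$ then gives $\int_0^\infty\sqrt F\le2\sqrt H$.

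Gaussian integration by parts yields
$$T(u,w)=\mathbb E\langle s\alpha_\tau,\,m_{u,w}-X\rangle,\qquad|T(u,w)|\le2s\sqrt{d\,F(\tau)}.\tag{16}$$
Let $w'\ge w$, and let $(s',\tau')$ be the coordinates of $(u,w')$. Then $s'=se^{\tau'-\tau}$, and $m_{u,w'}-X$ is a function of $(X,G_{\tau'})$. By (15), $T(u,w')=\mathbb E\langle s\alpha_\tau,m_{u,w'}-X\rangle$. Subtracting cancels $X$ and gives
$$|T(u,w)-T(u,w')|\le s\sqrt{F(\tau)}\,\|m_{u,w}-m_{u,w'}\|_{L^2}.\tag{17}$$

**Step 4: reduction to a bound on $T$.** Under $P$, the potential is a function $I^0(s)$ that does not depend on $\tau$. Since $X\sim\mu$ under $\pi$, we have $I[s,\tau]\to I^0(s)$ as $\tau\to\infty$. By (16), the difference $D(s)=I[s,0]-I^0(s)$ satisfies
$$|D(s)|\le4s\sqrt{Hd}=4cd\,s .$$

Let $\sigma(u)=\sqrt{u(u+c)}$. Integrating (14) under both laws gives $A-A^0=E_1+E_2$, where
$$E_1=\frac2c\int_c^S\big(D(\sigma(u))-D(u)\big)\frac{du}u,\qquad E_2=\frac2c\int_c^S\int_0^{\frac12\log(1+c/u)}T[\sigma(u),\tau]\,d\tau\,\frac{du}u .$$
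The substitution $s=\sigma(u)$ satisfies
$$0\le s-u\le\frac c2,\qquad\frac{du}u=\Big(1+\frac c{2u+c}\Big)\frac{ds}s,\qquad\frac c{2u+c}\le\frac c{2s}.$$
After this substitution, the two integrals in $E_1$ differ by two boundary intervals of length at most $c/2$ and by the extra weight $c/(2u+c)$. Thus
$$|E_1|\le\frac2c\cdot4cd\cdot\Big(c+\frac{c\ell}2\Big)\le Ccd\ell .$$

In $E_2$, make the same substitution and bound the weight by $2$. Then return from $(s,\tau)$ to the coordinates $(u,w)$, using $ds\,d\tau/s=du\,dw/(2uw)$. The domain lies within $\{c\le u\le2S,\ 0\le w-u\le c\}$. Hence
$$|E_2|\le\frac2c\int_0^c\!\int_c^{2S}|T(u,u+a)|\,\frac{du}{u^2}\,da.\tag{18}$$

**Step 5: chaining over the gap.** Let $c_j=2^jc$. Let $a_0$ be uniform on $[0,c]$, and let $a_j$ be uniform on $[c_{j-1},c_j]$ for $j\ge1$. Define
$$\mathcal T_j=\mathbb E_{a_j}\int_{c_j}^{2S}|T(u,u+a_j)|\frac{du}{u^2},\qquad\mathcal J_j=\mathbb E_{a_j}\int_{c_j}^{2S}s^2F(\tau)\frac{du}{u^4},\qquad K_j=\mathbb E_{a_j}K(a_j).$$
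Here $(s,\tau)$ are the coordinates of $(u,u+a_j)$, and integrals over empty ranges are zero. By (18), $|E_2|\le2\mathcal T_0$.

In these integrals $a_j\le u$, so $s^2\le2u^2$. For $j\ge1$, fix $a=a_j$ and change variables from $u$ to $\tau$, using $|d\tau|=a\,du/(2s^2)$. For $j=0$, fix $u$ and change variables from $a$ to $\tau$, using $da=2(u+a)\,d\tau\le4u\,d\tau$. By (15),
$$\mathcal J_j\le\frac{8H}{c_{j-1}}=16cd\,2^{-j}\quad(j\ge1),\qquad\mathcal J_0\le\frac{8H}c\log\frac{2S}c\le16cd\ell .$$
The density of $a_j$ is at most $2/c_j$. Hence (13) and (9) give
$$K_j\le cd\,\big(2^{j+1}+32\ell\,2^{-j}\big).$$

Now compare $\mathcal T_j$ with $\mathcal T_{j+1}$. For $u\le c_{j+1}$, use (16). For $u>c_{j+1}$, use (17) with $w=u+a_j$ and $w'=u+a_{j+1}$, and insert $b_{u,u}$ between the two values of $m$. The Cauchy–Schwarz inequality gives
$$\mathcal T_j\le\mathcal T_{j+1}+\sqrt{\mathcal J_j}\,\Big(2\sqrt{c_jd}+\sqrt{K_j}+\sqrt{K_{j+1}}\Big).$$
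The last term is at most $Ccd\ell$ for $j=0$, and at most $Ccd(1+2^{-j}\sqrt\ell)$ for $j\ge1$. Moreover, $\mathcal T_j=0$ once $2^j\ge2/\eta$. Summing the $O(\ell)$ terms gives $\mathcal T_0\le Ccd\ell$.

This proves (12). Together with (11), it proves (4). ∎

### A.2 Information bounds

*Proof of Proposition 4.1.* (1) This is the classical completeness argument [16]. Fix a Borel set $E$, and let $k(\mathbf x)$ be the probability that $x_1\in E$ given the batch $\mathbf x=(x^1,\dots,x^N)$. Because the order is random, $k$ is symmetric. Applying the hypothesis to $\sum_ip_i\delta_{x^i}$ gives
$$\sum_{j\in[N]^N}p_{j_1}\cdots p_{j_N}\,k(x^{j_1},\dots,x^{j_N})=\gamma(E)\Big(\sum_ip_i\Big)^N$$
on the simplex. By homogeneity, this is an identity of polynomials. Comparing coefficients of $p_1\cdots p_N$ gives $k(\mathbf x)=\gamma(E)$. The $N$ conditional endpoint laws thus average to $\gamma$, so each is at most $N\gamma$.

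(2) Draw a pool of $N^2$ i.i.d. points from $\mu$, and form the batch by sampling $N$ indices with replacement. Given the pool, the hypothesis provides $x_1'\sim\gamma$ with $\Pr(x_1'\ne x_1)\le\delta$.

Let $E$ be the event that the indices are distinct. It has probability at least $1/2$ and is independent of the pool. Conditionally on $E$, the batch is i.i.d. from $\mu$, and $x_1'\ne x_1$ has probability at most $2\delta$. For each $j$, the event that $E$ holds and $x_0$ has pool index $j$ has probability at least $1/(2N^2)$ given the pool. Conditioning on this event therefore leaves $x_1'$ with law at most $2N^2\gamma$. Averaging given $x_0$ proves the claim. ∎

*Proof of Proposition 4.2.* For constant $\theta$, and in setting 1, the law of $x_1$ given $(\theta,x_0)$ is at most $N\gamma$. Hence $\mathcal H(\pi)\le\log N+I(\theta;x_0)$. Since the data points are i.i.d.,
$$I(\theta;x_0)\le\frac1N\sum_iI(\theta;x_0^i)\le\frac1NI(\theta;x_0^1,\dots,x_0^N)\le\frac BN .$$

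In setting 2, let $\Pi$ be the list of pairs. Its law is at most $N^N(\mu\otimes\gamma)^{\otimes N}$, where for permutations we use $N!\le N^N$. Therefore
$$\mathrm{KL}\big(\mathrm{Law}(\theta,\Pi)\,\|\,\pi_\theta\otimes(\mu\otimes\gamma)^{\otimes N}\big)\le I(\theta;\Pi)+N\log N\le B+N\log N .$$
Relative entropy to a product measure is superadditive and convex. Applying both properties given $\theta$ shows that the left side is at least $N\mathcal H(\pi)$. ∎

### A.3 Curvature and sharpness

*Proof of Corollary 5.3.* By Jensen's inequality and (1) with $f=0$,
$$\mathbb E\|Z_1-Z_0\|^2\le\|v^\pi\|_\pi^2=\mathbb E\|x_1-x_0\|^2-L_\pi^{\min}.$$
Let $\bar Z=(Z_0+Z_1)/2$. The parallelogram law gives $\mathbb E\|\bar Z\|^2\ge\mathbb E\|x_{1/2}\|^2+L_\pi^{\min}/4$. Both second moments are at most $d$, and $Z_{1/2}$ has the law of $x_{1/2}$. Hence
$$\|\bar Z-Z_{1/2}\|_{L^2}\ge\|\bar Z\|_{L^2}-\|x_{1/2}\|_{L^2}\ge\frac{L_\pi^{\min}}{8\sqrt d}.$$
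Now apply (4). ∎

*Proof of Proposition 5.4.* The independent denoiser is $\tanh(uy)$, applied coordinatewise. By (2), its loss on a pair $(x,g)$ is $\sum_j\psi(x_jg_j)$, where
$$\psi(z)=\int_0^\infty\big(1-\tanh(u^2+uz)\big)^2du .$$
This function is strictly decreasing. For $z\sim\mathcal N(0,1)$, it has mean at most $\int_0^\infty\min(1,u^{-2})\,du=2$. Thus $L^{\rm ind}=d\,\mathbb E\psi(z)$, and $\kappa_1=\frac12\mathbb E[\psi(-|z|)-\psi(|z|)]$ is positive.

For each data point $x$, draw $N$ Gaussian candidates and keep the first that maximises $U=\sum_j\operatorname{sign}(x_jg_j)$. This rule is $N$-bounded. The magnitudes $|g_j|$ remain i.i.d. half-normal and independent of the signs. The vector $(x_jg_j)_j$ is independent of $x$, and $x$ is uniform, so $g\sim\gamma$. It follows that
$$L_\pi^{\min}\le L_\pi(v^{\rm ind})=L^{\rm ind}-\kappa_1\mathbb EU .$$
Here $U$ is the maximum of $N$ independent sums of $d$ random signs. For $2\le N\le e^d$, the standard binomial tail lower bound shows that $\mathbb EU$ is at least a universal multiple of $\sqrt{d\log N}$. ∎

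### A.4 Proof of Theorem 6.1

**Parameters.** Put
$$\Lambda=\log(2Nd/\varepsilon),\qquad\delta=e^{-20\Lambda},\qquad\omega=40\sqrt{d\Lambda},\qquad J=\lfloor d/(60\omega)\rfloor .$$
The assumption gives $\Lambda\le\kappa_0^2d/k^2$. For small $\kappa_0$, the dimension is therefore large, $J\ge100k$ and $\omega\le d/4$. Moreover, each of $e^{-\omega^2/(72d)}$, $e^{-\omega/2}$ and $e^{-d/20}$ is at most $\delta$.

Let $\nu$ be uniform on $\{\pm1\}^d$. Choose $n$ uniformly from the $J$ values $\lceil e^{d/8+6j\omega}\rceil$, $1\le j\le J$. Their logarithms lie in $[d/8,d/4]$ and are more than $4\omega$ apart. Draw codewords $\mathbf c_1,\dots,\mathbf c_n$ i.i.d. from $\nu$, and let $\mu$ be their empirical distribution.

We write inputs as $y=x_t/t$ and take all regression functions to have norm at most $\sqrt d$ everywhere.

**Information density.** Let $\varphi$ be the density of $\gamma$, and set
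$$p_u(y)=\int\varphi(y-ux)\,\nu(dx),\qquad\iota_u(x,y)=\log\frac{\varphi(y-ux)}{p_u(y)} .$$
For every $y$, we have $\int e^{\iota_u(x,y)}\nu(dx)=1$. For a vertex $x$ and $g\sim\gamma$,
$$\iota_u(x,ux+g)=d\log2-\sum_j\zeta_j,\qquad\zeta_j=\log\big(1+e^{-2u(u+x_jg_j)}\big).$$
Let $\bar\iota_u$ be its mean. For $u\le3$, this function of $g$ is $6\sqrt d$-Lipschitz. Gaussian concentration gives
$$\Pr(|\iota_u-\bar\iota_u|>\omega)\le2\delta.\tag{19}$$
For $u>3$, we have $\mathbb Ee^{\zeta_j/2}\le1+e^{-u^2/2}$. Markov's inequality for $e^{\sum_j\zeta_j/2}-1$ gives
$$\Pr(\iota_u<d/2)\le\frac{d\,e^{-u^2/2}e^{0.012d}}{e^{0.096d}-1}\le\delta e^{-u^2/2}.\tag{20}$$
When $g$ is produced by the training scheme, these probabilities increase by a factor of at most $N$, for every codebook.

Call a label **sparse** if $u>3$ or $\bar\iota_u>\log n+2\omega$. Call it **dense** if $u\le3$ and $\bar\iota_u<\log n-2\omega$. Otherwise call it **critical**. Each label is critical for at most one of the $J$ values of $n$. At critical labels, set $f_\lambda=b_\lambda^\mu$.

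**Sparse labels.** Let
$$\mathcal B=\{y:\max_j\iota_u(\mathbf c_j,y)\ge\log n+\omega\}.$$
Set $f_\lambda=b_\lambda^\mu$ on $\mathcal B$ and $f_\lambda=b_\lambda^\nu$ elsewhere. By (19) and (20), a training input misses $\mathcal B$ with probability at most $2N\delta$ if $u\le3$, and at most $N\delta e^{-u^2/2}$ if $u>3$. The squared error is at most $4d$ on that event, and $t=1/(1+u)$. The mean squared error is thus at most $128dN\delta\,t^2\le\varepsilon^2t^2$.

For a fixed $y$, Markov's inequality and a union bound over codewords give $\Pr(y\in\mathcal B)\le e^{-\omega}\le\delta$.

**Dense labels.** Set $f_\lambda=b_\lambda^\nu$ if this meets the accuracy requirement, and $f_\lambda=b_\lambda^\mu$ otherwise. We show that the second case is rare.

Write the batch as $(x,\mathbf x')$, where $\mathbf x'$ contains the last $N-1$ points. Let $r(g\mid x,\mathbf x')\le N$ be the density of the endpoint with respect to $\gamma$. Let $\bar h(x,\mathbf x',g)$ be the conditional mean of the target. Define
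$$\chi(x,\mathbf x',y)=r(y-ux\mid x,\mathbf x')\,\big(\bar h(x,\mathbf x',y-ux)-b_\lambda^\nu(y)\big).$$
Its norm is at most $R=2N\sqrt d$. Let $\chi_\mu(x,y)$ be its average over $\mathbf x'\sim\mu^{\otimes(N-1)}$, and define $\chi_\nu$ likewise. If $q$ is the density of the training input, then
$$q(y)\big(b_\lambda^\mu(y)-b_\lambda^\nu(y)\big)=\frac1n\sum_j\varphi(y-u\mathbf c_j)\,\chi_\mu(\mathbf c_j,y).\tag{21}$$
The corresponding average for $\nu$ vanishes: $\int\varphi(y-ux)\chi_\nu(x,y)\,\nu(dx)=0$. We bound the expected $L^1(dy)$ norm of (21) in two steps.

First, replace $\chi_\mu$ by $\chi_\nu$. Condition on $\mathbf c_j$, and expand $\mathbb E\|\chi_\mu(\mathbf c_j,y)-\chi_\nu(\mathbf c_j,y)\|^2$ as an average over two tuples of $N-1$ indices. A term vanishes when all these indices are distinct and differ from $j$. The remaining fraction of terms is at most $2N^2/n$, and each is at most $4R^2$. The replacement therefore costs at most $3RN/\sqrt n\le3RN\delta$.

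After the replacement, (21) is $p_u(y)$ times the average of the i.i.d. centred vectors $e^{\iota_u(\mathbf c_j,y)}\chi_\nu(\mathbf c_j,y)$. Split each vector according to whether $\iota_u\le\log n-\omega$, and centre both parts.

- The average of the first parts has second moment at most $n^{-1}R^2\,\mathbb E[e^{2\iota_u};\,\iota_u\le\log n-\omega]\le R^2e^{-\omega}$. It contributes at most $R\delta$.
- The average of the second parts has mean norm at most $2R\,\mathbb E[e^{\iota_u};\,\iota_u>\log n-\omega]$. After integration against $p_u$, (19) bounds this by $4R\delta$.

Since $\|b_\lambda^\mu-b_\lambda^\nu\|\le2\sqrt d$, we obtain
$$\mathbb E\int q\,\|b_\lambda^\mu-b_\lambda^\nu\|^2dy\le2\sqrt d\,R(3N+5)\delta\le32dN^2\delta .$$
Here $t\ge1/4$. By Markov's inequality, $f_\lambda\ne b_\lambda^\nu$ has probability at most $512dN^2\delta/\varepsilon^2\le1/(100d)$.

**The sampler.** The model $f$ is $\varepsilon$-accurate for every codebook. Run the sampler on the reference model $b^\nu$. Its queries and output are independent of $n$ and the codewords. By the preceding bounds, $f$ differs from $b^\nu$ at one of these queries with probability at most
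$$\frac kJ+\frac k{100d}\le0.02 .$$
Otherwise, with the same random seed, the sampler returns the same output on $f$.

A fixed point is at distance less than $\sqrt d/3$ from a codeword only if their signs disagree in fewer than $d/9$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-2(7/18)^2d}\le e^{-0.3d}$. A union bound over $n\le e^{d/4}$ codewords leaves probability at most $0.01$.

The output on $f$ is therefore at distance at least $\sqrt d/3$ from the support of $\mu$ with probability at least $0.97$, on average over the codebook. Some fixed codebook attains this probability. ∎
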